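\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\ket}[1]{|#1\rangle}

\title{How Three Qubits can improve Equilibrium Social Welfare by any Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groisman, Mc Gettrick, Mhalla and Paw{\l}owski \cite{GMMP} used repeated graph
games to obtain games with bounded utilities $v_0,v_1$ on $O(\log\frac1\epsilon)$
players in which every classical equilibrium has at most $\epsilon$ times the
social welfare of a quantum equilibrium that always wins. We give an elementary
proof that uses a single GHZ state and no repetition. Four players are enough if
we take $v_0=\epsilon/3$ and $v_1=1$. For any $0<v_0<v_1$ fixed in advance, the
same argument works with $O(\log\frac1\epsilon)$ players.
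\end{abstract}

\section{Introduction}

Selfish players are expected to settle in a {\it Nash equilibrium} \cite{nash},
where nobody gains by changing strategy alone. How good such an outcome is for the
group is measured by its {\it social welfare}, the mean of the expected payoffs.
More equilibria become available when the players receive {\it advice}. A shared
random variable leads to correlated equilibria \cite{aumann}, which we call
classical, and a shared quantum state leads to quantum equilibria
\cite{lamura,auletta}. Both kinds of advice are {\it belief-invariant}: they tell a
player nothing new about the private information of the others.

Pappa et al.\ \cite{pappa} showed that quantum advice can raise the social welfare
even when interests conflict, and Auletta et al.\ \cite{auletta} asked how large the
gain can be. Write $CSW$ for the best welfare of a classical equilibrium and $QSW$
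for that of a quantum equilibrium which always wins. The main theorem of Groisman
et al.\ \cite[Theorem 3]{GMMP} says that $CSW/QSW\le\epsilon$ can be achieved with
bounded utilities $v_0,v_1$ and $O(\log\frac1\epsilon)$ players. Their proof
rests on
\begin{enumerate}[(1)]
\item a perfect quantum strategy for a five-player game, obtained from the
stabilisers of a graph state;
\item a criterion, in terms of the probability that a player is ``involved'', for
this strategy to be an equilibrium;
\item the classical winning probability of the game, and its decay when many groups
play at once.
\end{enumerate}

In this paper we let incentives do the amplification. Three players play the GHZ
game once. A fourth may either rely on them or place a bet, which is harmful to the
group and is worth exactly as much to him as an infallible team. A classical team
is never infallible, so he always bets. With a quantum team he has no reason to.
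Apart from the GHZ paradox, which we prove in a few lines, the classical bound is
thus a comparison of two numbers.

This gives $CSW/QSW\le\epsilon$ with four players, keeping the binary types, binary
answers and payoff rule of \cite{GMMP}, for $v_0=\epsilon/3$ and $v_1=1$. If
$0<v_0<v_1$ are prescribed instead, we add more betting players and obtain the same
ratio with $O(\log\frac1\epsilon)$ players, the constant depending on $v_0/v_1$.
In both cases the quantum advice consists of three qubits, whereas in \cite{GMMP}
the number of qubits grows as $\log\frac1\epsilon$.

Several ingredients come from earlier work. The GHZ game is due to \cite{ghz,mermin},
and a version with conflicting interests appears in \cite{auletta}. Abbott, Mhalla
and Pocreau \cite{AMP} study it with the payoffs used here, under the name
$NC(C_3)$, and note that its perfect strategy is an equilibrium for all $v_0,v_1$.
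Ashlagi, Monderer and Tennenholtz \cite{ashlagi} obtain unbounded welfare ratios in
classical games of fixed size, in one case through a dominant strategy as in the
Prisoner's Dilemma. Wang, Scarpa and Winter \cite{wang} restrict classical
equilibria by attaching a guessing game to a non-local game, in order to show an
advantage for separable states. What we add is the bet, which turns any
imperfection of the team into a collapse of the welfare.

Sec.~\ref{sec:ghz} recalls the GHZ game. In Sec.~\ref{sec:game} we define the
four-player game and study it under quantum and classical advice.
Sec.~\ref{sec:sep} deduces the separation, first with four players and then with
prescribed utilities.

\section{The GHZ game}\label{sec:ghz}

Players $1,2,3$, called the {\it team}, are asked a question
$q=t_1t_2t_3\in\{100,010,001,111\}$. Player $k$ sees only the bit $t_k$ and answers
a bit $s_k$. The team {\it passes} if
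\[
s_1+s_2+s_3=b(q) \bmod 2,
\]
where $b(111)=1$ and $b(q)=0$ for the other three questions.

\begin{theorem}[\cite{ghz,mermin}]\label{thm:ghz}
If each $s_k$ is a function of $t_k$, the team fails on at least one question.
By measuring one qubit each of a shared state, the team can pass with certainty,
each $s_k$ being a uniform bit.
\end{theorem}

\begin{proof}
Add the four passing conditions modulo $2$. Each of $s_k(0)$ and $s_k(1)$ occurs
twice on the left, so together the conditions would give $0=1$.

Now let the team share $(\ket{000}+i\ket{111})/\sqrt2$, and let player $k$ obtain
$s_k$ by measuring in the basis $(\ket0+(-1)^{s_k}i^{t_k}\ket1)/\sqrt2$,
$s_k\in\{0,1\}$. As $t_1+t_2+t_3=2b(q)+1$, the outcome $s_1s_2s_3$ has amplitude
\[
\tfrac14\bigl(1+(-1)^{s_1+s_2+s_3+b(q)}\bigr).
\]
So each of the four passing triples has probability $1/4$.
\end{proof}

\section{Defining a non-collaborative game}\label{sec:game}

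We work with games of the following form \cite{GMMP,AMP}. A string
$t\in\{0,1\}^n$ is drawn from a known distribution $w$. Player $k$ learns the
{\it type} $t_k$ and answers $s_k\in\{0,1\}$. Each pair $(s,t)$ is either winning or
losing for everybody, and the {\it utility} of player $k$ is
\[
u_k(s|t)=\begin{cases} v_{s_k} & \text{if $(s,t)$ is winning,}\\
0&\text{otherwise.}\end{cases}
\]
We assume $0<v_0<v_1$ and put $r=v_0/v_1$.

Classical advice is a random variable $\lambda$, independent of the types, of which
each player sees a part. We include any private coins in $\lambda$, so once
$\lambda$ is fixed every answer is a function of the player's own type. Quantum
advice is a shared state, independent of the types, of which each player measures a
part. In either case we have an {\it equilibrium} if no player can increase their
expected utility by using their type and their part of the advice differently.

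$CSW(G)$ is the supremum of the social welfare over the classical equilibria of $G$.
These include all the Nash equilibria, over which it is evaluated in
\cite[Sec.~4.1]{GMMP}. A quantum equilibrium has {\it guaranteed value} if it wins
with probability $1$, so that in every run the players collect the utility
announced by their advice. $QSW(G)$ is the supremum of the social welfare over such
equilibria.

The game $G_1$ is played by the team and by a fourth player, the {\it gambler}.
\begin{itemize}
\item The team is asked $q=111$ with probability $r$, and each other question with
probability $(1-r)/3$. The gambler always has type $0$.
\item If the gambler answers $0$, the players win exactly when the team passes.
\item If the gambler answers $1$, we say that he {\it bets}. The players then win
exactly when $q=111$.
\end{itemize}
Whatever the team does, a bet gives the gambler the expected utility $rv_1=v_0$.

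\subsection{Is the quantum advice an equilibrium?}

The quantum advice tells the team to measure as in Theorem~\ref{thm:ghz} and the
gambler to answer $0$.

\begin{theorem}\label{thm:quantum}
In $G_1$ this advice is an equilibrium with guaranteed value, and its social
welfare is $(5v_0+3v_1)/8$.
\end{theorem}

\begin{proof}
The players always win. Each team member expects $(v_0+v_1)/2$ and the gambler gets
$v_0$, which gives the stated mean. The gambler gains nothing by betting, as a bet
is also worth $v_0$.

Consider a team member. Given the question and the answers of her two partners,
exactly one answer $a$ makes the team pass, so her utility is at most $v_a$.
Nothing she does to her own qubit changes the joint distribution of the question
and her partners' answers, hence that of $a$. Following the advice earns her $v_a$
in every run, so it is optimal.
\end{proof}

\subsection{What can classical advice achieve?}

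\begin{theorem}\label{thm:classical}
In every classical equilibrium of $G_1$ the gambler bets with probability $1$.
Hence $CSW(G_1)\le v_0$.
\end{theorem}

\begin{proof}
Fix $\lambda$; the question still has distribution $w$. By Theorem~\ref{thm:ghz} the
team fails with positive probability, so answering $0$ gives the gambler strictly
less than $v_0$ in expectation, while betting gives $v_0$. This holds for every
$\lambda$. If he answered $0$ with positive probability, he would therefore gain by
always betting. So in equilibrium the players win with probability $r$, and none of
them expects more than $rv_1=v_0$.
\end{proof}

Note that the gambler's indifference in Theorem~\ref{thm:quantum} is inessential.
The team has finitely many deterministic strategies, so the strict inequality above
survives a small decrease in the probability of $111$. After such a change he
strictly prefers to rely on a quantum team.

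\section{Quantum vs classical separation}\label{sec:sep}

\subsection{Four players}

We can now prove the theorem of \cite{GMMP}, with four players in place of
$O(\log\frac1\epsilon)$.

\begin{theorem}\label{thm:four}
For every $0<\epsilon<1$, the four-player game $G_1$ with $v_0=\epsilon/3$ and
$v_1=1$ has all its utilities in $[0,1]$ and satisfies
$\frac{CSW(G_1)}{QSW(G_1)}\le\epsilon$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:quantum} gives $QSW(G_1)\ge3/8$, and Theorem~\ref{thm:classical}
gives $CSW(G_1)\le\epsilon/3$.
\end{proof}

\subsection{Prescribed utilities}

The construction of \cite{GMMP} keeps the same utilities for all $\epsilon$, for
example $v_0=2/3$ and $v_1=1$. To do likewise we add gamblers, in such a way that
one bet makes the next one profitable.

\begin{theorem}\label{thm:fixed}
For all $0<v_0<v_1$ and $m\ge1$ there is a game $G_m$ on $2m+2$ players with
\[
\frac{CSW(G_m)}{QSW(G_m)}\le\Bigl(\frac{v_0}{v_1}\Bigr)^{(m-1)/2},
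\]
and three qubits of advice suffice. For fixed $v_0,v_1$, the ratio is thus at most
$\epsilon$ with $O(\log\frac1\epsilon)$ players.
\end{theorem}

\begin{proof}
Keep the team and its questions, and take $m$ gamblers, all of type $0$. Let $c_1$
be the indicator of $q=111$ and let $c_2,\dots,c_m$ be further independent bits,
so that
\[
\Pr[c_j=1]=p_j:=r^{(j+1)/2}\qquad(1\le j\le m).
\]
The bits $c_2,\dots,c_m$ are the types of $m-1$ {\it spectators}, whose answers have
no effect on winning.\footnote{Spectators only serve to keep all types binary. An
extra player who merely carries a type is also suggested in
\cite[Sec.~4.4]{GMMP}.} If nobody bets, the players win exactly when the team
passes. If $j\ge1$ gamblers bet, they win exactly when $c_j=1$.

Advise the team as before, the gamblers to answer $0$ and the spectators to answer
$1$. The players always win, the spectators get the largest possible utility, and
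any other player who deviates alone faces the same choice as in $G_1$. By
Theorem~\ref{thm:quantum} this is an equilibrium, so $QSW(G_m)\ge v_0$.

With classical advice, fix $\lambda$ and a gambler. The number $j$ of other gamblers
who bet is then fixed too. Betting is strictly better for him: for $j=0$ by the
proof of Theorem~\ref{thm:classical}, and for $j\ge1$ because
$p_{j+1}v_1=p_jv_0/\sqrt r>p_jv_0$. So in equilibrium all $m$ gamblers bet with
probability $1$, and
\[
CSW(G_m)\le p_mv_1=r^{(m-1)/2}v_0 .
\]
For the last claim take $m=1+\lceil 2\log(1/\epsilon)/\log(1/r)\rceil$.
\end{proof}

\section{Conclusion}

We have derived an unbounded separation between quantum and classical social welfare
from one round of the GHZ game. The only property of the classical team that we used
is that it sometimes fails.

The construction of \cite{GMMP} has features that are not part of the statement of
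their theorem and that ours does not share: it is built from graph games alone, it
allows $v_0=v_1$, and it also bounds classical strategies that are not equilibria.
The last feature is impossible with a bounded number of players giving binary
answers, since $n$ players who answer at random already secure a fraction $2^{-n}$
of the optimal welfare. When these features are wanted, the repetition argument of
\cite{GMMP} can be applied to the game of Sec.~\ref{sec:ghz}. Ask $k$ teams
independent uniform questions and require all of them to pass. By
Theorem~\ref{thm:ghz} every classical strategy has welfare at most $(3/4)^kv_1$,
while the argument for team members in Theorem~\ref{thm:quantum} gives
$QSW\ge(v_0+v_1)/2$.

Theorem~\ref{thm:four} fixes the number of players and Theorem~\ref{thm:fixed} fixes
the utilities. We do not know whether the ratio can tend to zero, for games of the
form given in Sec.~\ref{sec:game}, when both are fixed.

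\end{document}
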